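\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cpp}{CP}

\begin{document}

\title{\textbf{Chorded cycle facets of the clique partitioning polytope:\\ a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Irmai, Naumann and Andres determined which $q$-chorded $k$-cycle inequalities induce facets of the clique partitioning polytope: those with $k \equiv 1 \pmod q$, except when $k=3q+1$ and $q \geq 5$ is odd. We give a short, self-contained proof of this theorem. One exchange identity treats short chords, long chords and the case $k=3q+1$. The proof needs no general classification of the vertices of the face, no induction on chord length and no computer check. It also yields the dimension of the face in the exceptional case.
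\end{abstract}

\section{Introduction}

In the \emph{clique partitioning problem}, the nodes of a complete graph with real edge weights are to be divided into blocks so that the total weight inside the blocks is as large as possible. Cutting plane algorithms for this problem \cite{gw89} rely on inequalities that are valid for the \emph{clique partitioning polytope} \cite{gw90}, preferably ones that induce facets. M\"uller and Schulz \cite{ms02} found a two-parameter family of valid inequalities, the $q$-chorded $k$-cycle inequalities. Irmai, Naumann and Andres \cite{ina24} determined the parameters for which these induce facets.

This article gives a simpler proof of their result (Theorem~\ref{thm:main}). For $k=mq+1$, we divide the edges from a node to the rest of the cycle into $m$ \emph{bands} of $q$ consecutive lengths. Exchanging one node of a block for another shows that, for $m \neq 3$, every equation satisfied on the face has coefficients $(\lambda_s,0,\dots,0,-\lambda_s)$ on band $s$. The inner constants $\lambda_s$ are equal, yet change sign when the edges are read from their other end, so they vanish. For $m=3$, the same exchange shows that the middle band changes sign from each node to the next. This explains the parity condition and the exception $q=3$.

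\section{Related Work}

Two subfamilies were understood first. For odd $k$, Gr\"otschel and Wakabayashi \cite{gw90} obtain facets with $q=2$, and Andres, Di Gregorio, Irmai and Lange \cite{adil23} obtain facets with $q=\frac{k-1}{2}$. Validity for all $q$ is due to \cite{ms02}. Facets remain facets when nodes are added to the graph, see e.g.~\cite{bors99}; we will not need this lifting theorem.

To our knowledge, the only earlier proof of the full characterization is that of \cite{ina24}. It begins by classifying the vertices of the face for all $k$ and $q$. It then determines the coefficients from seven linear combinations of vertices, with separate constructions for short chords, for long chords if $m>3$, and for long chords if $m=3$. The last case uses an induction, and the instance $(k,q)=(10,3)$ is left to the reader. See also Remark~\ref{rem:step}.

We keep several ideas from \cite{ina24}. Partitions into arcs, and the comparison of a partition before and after merging two arcs, are used there. Lemma~\ref{lem:count} is a counting version of their validity proof, and Lemma~\ref{lem:runs} is the small part of their classification that we need; both are proved here from scratch. The equation \eqref{eq:alternating} that excludes odd $q\geq5$ is theirs, and our check of it is essentially theirs. They also obtain the first relation in \eqref{eq:sign}, under an induction hypothesis, and apply the same parity argument for even $q$. Comparing partitions that differ in a node or two is a standard device in facet proofs. Our contribution is the exchange identity \eqref{eq:exchange} and the treatment by bands that it allows.

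\section{Preliminaries}

Let $V$ be a set of $n$ nodes and $E=\binom V2$. A partition $\Pi$ of $V$ \emph{joins} an edge if both ends lie in one block, and \emph{cuts} it otherwise. Let $x^\Pi\in\{0,1\}^E$ be the indicator vector of the joined edges. The clique partitioning polytope $\cpp_n$ is the convex hull of all $x^\Pi$. The origin and the unit vectors are of this form, so $\dim \cpp_n=\binom n2$.

Let $F\neq\emptyset$ be the face induced by a valid inequality $a^\top x\leq\alpha$ with $a \neq 0$. The vectors $b\in\R^E$ for which $b^\top x$ is constant on $F$ form a linear space of dimension $\binom n2-\dim F$. Hence, $F$ is a facet if and only if every such $b$ is a multiple of $a$.

For disjoint $A,B\subseteq V$, put $b(A,B)=\sum_{i\in A,\,j\in B}b_{\{i,j\}}$, and write $b(u,B)$ for $b(\{u\},B)$. Merging two blocks $A$ and $B$ of $\Pi$ adds $b(A,B)$ to $b^\top x^\Pi$.

\section{Chorded cycle inequalities}

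Fix integers $q,k,n$ with $2\leq q\leq k/2$ and $k\leq n$, and identify $k$ of the nodes with $\Z_k$. The edges $\{i,i+1\}$ are the \emph{cycle edges}, and the edges $\{i,i+q\}$ are the \emph{$q$-chords}. An \emph{arc} is a nonempty set $[i,j]=\{i,i+1,\dots,j\}$ of consecutive nodes of $\Z_k$. Two disjoint arcs leave two \emph{gaps} on the cycle, possibly empty.

\begin{definition}[\cite{ms02}]
The \emph{$q$-chorded $k$-cycle inequality} is
\begin{equation}\label{eq:main}
a^\top x:=\sum_{i\in\Z_k}\bigl(x_{\{i,i+1\}}-x_{\{i,i+q\}}\bigr)\leq k-\lceil k/q\rceil .
\end{equation}
\end{definition}

Given a partition, let $c$ be the number of cycle edges it cuts, and let $h$ be the number of $i\in\Z_k$ for which it joins $\{i,i+q\}$. Then \eqref{eq:main} says that $c+h\geq\lceil k/q\rceil$.

\begin{definition}
A partition is \emph{tight} if $c+h=\lceil k/q\rceil$. Its \emph{runs} are the node sets of the components that remain of the cycle when the cut edges are deleted.
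\end{definition}

The next two lemmas are proved in Appendices~\ref{app:count} and~\ref{app:runs}, in a few lines each.

\begin{lemma}\label{lem:count}
Inequality \eqref{eq:main} is valid for $\cpp_n$. Every tight partition has $h\leq1$, and it has $h=0$ if $k\not\equiv1\pmod q$.
\end{lemma}

\begin{lemma}\label{lem:runs}
Let $k=3q+1$. In a tight partition, every run has at most $q+1$ nodes. If two distinct runs lie in the same block, both gaps between them have exactly $q$ nodes.
\end{lemma}

\begin{theorem}[\cite{ina24}]\label{thm:main}
Let $2\leq q\leq k/2$ and $n\geq k$. The face $F$ induced by \eqref{eq:main} is a facet of $\cpp_n$ if and only if
\begin{enumerate}
\item[(i)] $k\equiv1\pmod q$, and
\item[(ii)] in case $k=3q+1$, either $q$ is even or $q=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity.}
If (i) fails, then $x_{\{0,q\}}=0$ on $F$ by Lemma~\ref{lem:count}, so $F$ is not a facet.

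If (ii) fails, then $q\geq5$ is odd, $k=3q+1$ is even and $q+2<k/2$. The left-hand side of
\begin{equation}\label{eq:alternating}
\sum_{i\in\Z_k}(-1)^i\,x_{\{i,i+q+2\}}=0
\end{equation}
thus involves $k$ distinct edges and is not a multiple of $a^\top x$. It suffices to check \eqref{eq:alternating} for tight partitions. By Lemma~\ref{lem:runs}, none of these edges lies inside a run. So consider the edges between two runs $A,B$ of one block. Both gaps have $q$ nodes. If $|A|,|B|\geq2$, the edges passing over a gap $[g,g+q-1]$ are those with $i=g-2$ and $i=g-1$, and they cancel. If, say, $A=\{u\}$, the only edges are those with $i=u$ and $i=u-q-2$, and they cancel because $q$ is odd.

\medskip\noindent
\textbf{Sufficiency.}
Assume (i) and (ii), and write $k=mq+1$, so that $m\geq2$. Let $b^\top x$ be constant on $F$. We show that $b$ is a multiple of $a$. For $u\in\Z_k$ and $0<d<k$, write $b_u(d)=b_{\{u,u+d\}}$. Reading an edge from its other end gives
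\begin{equation}\label{eq:reverse}
b_u(d)=b_{u+d}(k-d).
\end{equation}
For $0\leq s\leq m-1$, \emph{band $s$} consists of the coefficients $b_u(d)$ with $sq<d\leq sq+q$.

Call an arc \emph{short} if it has at most $q$ nodes. A \emph{tiling} is a partition of $\Z_k$ into at most $m+1$ short arcs, extended to $V$ by singletons. Tilings have $c\leq m+1=\lceil k/q\rceil$ and $h=0$, so they are tight by Lemma~\ref{lem:count}.

\medskip\noindent
\textbf{Merging two blocks.}
For $u\in\Z_k$, take the tiling by $\{u\}$ and the arcs $Q_s=[u+sq+1,u+sq+q]$ with $0\leq s\leq m-1$. Merging $\{u\}$ with $Q_s$ joins one more cycle edge and one more $q$-chord if $s\in\{0,m-1\}$, and none of either kind otherwise. The result is tight, so $b(u,Q_s)=0$, that is,
\begin{equation}\label{eq:sum}
\sum_{j=1}^{q}b_u(sq+j)=0 .
\end{equation}
In the same tiling, a node outside $\Z_k$ can be merged with $u$, or with another outside node, without losing tightness. Hence $b$ vanishes on all edges not contained in $\Z_k$.

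Next, let $A,B$ be disjoint short arcs with $|A|+|B|>q$. Suppose that one gap has $sq$ nodes, where $s\geq1$, and the other has at least $q$ nodes. The second gap has at most $(m-s-1)q$ nodes. So the two gaps can be split into at most $m-1$ short arcs in total, and $A,B$ belong to a tiling. No cycle edge or $q$-chord connects $A$ and $B$. Merging them therefore preserves tightness, and
\begin{equation}\label{eq:merge}
b(A,B)=0 .
\end{equation}

\medskip\noindent
\textbf{The exchange identity.}
Let $s\geq0$ and $p,r\in\{1,\dots,q-1\}$ with $p+r\geq q$. If $s\geq1$, suppose also that $p+r\leq(m-s-1)q$. We claim that, for all $u\in\Z_k$,
\begin{equation}\label{eq:exchange}
\sum_{j=1}^{p}b_u(sq+j)=\sum_{j=1}^{r}b_{u-j}(sq+j).
\end{equation}
With $v=u+sq$, $A=[u-r,u-1]$ and $B=[v+1,v+p]$, the claim is $b(u,B)=b(v,A)$. Compare the two pairs of short arcs
\[
\bigl(A\cup\{u\},\,B\bigr)\qquad\text{and}\qquad\bigl(A,\,\{v\}\cup B\bigr)
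\]
shown in Figure~\ref{fig:exchange}. If $s\geq1$, each pair has gaps of $sq$ and $(m-s)q-p-r\geq q$ nodes. So \eqref{eq:merge} applies to both, and subtracting gives the claim. If $s=0$, then $u=v$, and we split the other $mq-p-r\leq(m-1)q$ nodes of the cycle into at most $m-1$ short arcs. This completes both pairs to tilings that differ only in whether $u$ goes with $A$ or with $B$. Hence $b(u,B)=b(u,A)$, as claimed.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.9cm]
\foreach \from/\upto/\row in {0/2/1, 6/7/1, 0/1/0, 5/7/0}
  {\draw[black!20,line width=0.4cm,line cap=round] (\from,\row)--(\upto,\row);}
\foreach \row in {0,1}{
  \node at (-1,\row) {$\cdots$};
  \node at (8,\row) {$\cdots$};
  \foreach \col in {0,...,7}{\draw[fill=white] (\col,\row) circle (2.2pt);}
}
\node at (0.5,1.6) {$A$};
\node at (2,1.6) {$u$};
\node at (5,1.6) {$v$};
\node at (6.5,1.6) {$B$};
\end{tikzpicture}
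\caption{The exchange for $q=3$, $s=1$ and $p=r=2$. Replacing $u$ by $v$ shifts the gap between the shaded arcs by one node and keeps its size $sq$.}
\label{fig:exchange}
\end{figure}

\medskip\noindent
\textbf{Coefficients within a band.}
Let $s=0$ or $1\leq s\leq m-3$. Then \eqref{eq:exchange} holds for $r=q-1$ and every $p\in\{1,\dots,q-1\}$. Its right-hand side does not depend on $p$, so $b_u(sq+j)=0$ for $1<j<q$ and all $u$. What remains of \eqref{eq:exchange} is $b_u(sq+1)=b_{u-1}(sq+1)$. Call this common value $\lambda_s$. By \eqref{eq:sum},
\begin{equation}\label{eq:band}
\bigl(b_u(sq+1),\dots,b_u(sq+q)\bigr)=(\lambda_s,0,\dots,0,-\lambda_s)\qquad\text{for all }u\in\Z_k .
\end{equation}
By \eqref{eq:reverse}, band $m-1-s$ carries the same pattern backwards. So it has the form \eqref{eq:band} too, with
\begin{equation}\label{eq:mirror}
\lambda_{m-1-s}=-\lambda_s .
\end{equation}
In particular, $b$ agrees with $\lambda_0a$ on bands $0$ and $m-1$. It remains to show that the inner bands $1,\dots,m-2$ vanish. For $m=2$, there are none.

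\medskip\noindent
\textbf{Inner bands for $\bm{m\geq4}$.}
Here, \eqref{eq:band} covers every band. For $1\leq s\leq m-3$, apply \eqref{eq:merge} to $A=\{u-1,u\}$ and $B=[u+sq+1,u+sq+q]$, whose gaps have $sq$ and $(m-s-1)q-1\geq q$ nodes. Since $b(u,B)=0$ and $b(u-1,B)=-\lambda_s+\lambda_{s+1}$, we get $\lambda_s=\lambda_{s+1}$. With \eqref{eq:mirror},
\[
\lambda_1=\dots=\lambda_{m-2}=-\lambda_1 ,
\]
so all inner bands vanish.

\medskip\noindent
\textbf{The inner band for $\bm{m=3}$.}
Use \eqref{eq:exchange} with $s=1$ and $r=q-p$. By \eqref{eq:reverse} and then \eqref{eq:sum},
\[
\sum_{j=1}^{p}b_u(q+j)=\sum_{j=p+1}^{q}b_{u+q}(q+j)=-\sum_{j=1}^{p}b_{u+q}(q+j)
\]
for $1\leq p\leq q-1$. By \eqref{eq:sum}, this also holds for $p=q$. Taking differences in $p$ gives the first of the relations
\begin{equation}\label{eq:sign}
b_{u+q}(d)=-b_u(d),\qquad b_{u-1}(d)=-b_u(d)\qquad(u\in\Z_k,\ q<d\leq2q),
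\end{equation}
and applying it three times gives the second, since $3q\equiv-1\pmod k$. If $q$ is even, then $k$ is odd, and going once around the cycle yields $b_u(d)=-b_u(d)=0$. If $q=3$, then $k=10$, and \eqref{eq:reverse} and \eqref{eq:sign} give
\[
b_u(5)=b_{u+5}(5)=-b_u(5),\qquad b_u(4)=b_{u+4}(6)=b_u(6).
\]
As $b_u(4)+b_u(5)+b_u(6)=0$ by \eqref{eq:sum}, all three vanish. Thus $b=\lambda_0a$ in every case.
\end{proof}

\begin{remark}\label{rem:dimension}
For $k=3q+1$ with $q$ odd, the same argument gives
\[
\dim F=\binom n2-1-2\lfloor q/4\rfloor .
\]
Indeed, (ii) was not used up to \eqref{eq:sign}. So after subtracting $\lambda_0a$, every $b$ that is constant on $F$ is supported on band $1$, where
\[
b_u(d)=(-1)^u\gamma_d,\qquad\gamma_{k-d}=(-1)^d\gamma_d,\qquad\gamma_{q+1}+\dots+\gamma_{2q}=0 .
\]
Conversely, any such $b$ satisfies \eqref{eq:sum} and \eqref{eq:sign}. Reading the computation for $m=3$ backwards, it satisfies \eqref{eq:exchange} for $s=1$ and $p+r=q$. For arcs $A,B$ with two gaps of $q$ nodes, the exchange thus leaves $b(A,B)$ unchanged. Repeating it until $|A|=1$ gives $b(A,B)=0$ by \eqref{eq:sum}. By Lemma~\ref{lem:runs}, $b^\top x=0$ on $F$.

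It remains to count the parameters $\gamma_d$. There is one for each of the $\frac{q-1}2$ lengths $q<d<k/2$, and one for $d=k/2$ exactly if $k/2$ is even, that is, if $q\equiv1\pmod4$. The sum condition removes one, as $\gamma_{2q}=\gamma_{q+1}$. This leaves $2\lfloor q/4\rfloor$.
\end{remark}

\begin{remark}\label{rem:step}
The step $\lambda_s=\lambda_{s+1}$ replaces a step that we could not reproduce in the arXiv version of \cite{ina24}. The display following equation (8) there is meant to isolate $b_{\{i,i+sq+q\}}$. For $q\geq3$, its right-hand side expands to
\[
b\bigl(i+sq+q,\,[i-q+1,i]\bigr)-b\bigl(i+sq+q-1,\,[i-q+1,i-1]\bigr),
\]
which is zero for every $b$ of the form \eqref{eq:band} and so does not determine $\lambda_s$. As the proof above shows, the theorem is unaffected.
\end{remark}

\section{Conclusion}

The characterization of chorded cycle facets by Irmai, Naumann and Andres follows from a double count and an exchange of two nodes. The exchange needs room on the far side of the cycle. For $k=3q+1$, there is only enough room to force alternating signs on the middle band, and for odd $q$ the face then falls short of a facet by exactly $2\lfloor q/4\rfloor$ dimensions. We have not determined which facets contain the faces that are not facets themselves.

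\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

For each $i\in\Z_k$, a partition cuts an edge of the path $i,i+1,\dots,i+q$ or joins $\{i,i+q\}$. Each cycle edge lies on $q$ of these $k$ paths. Hence $k\leq qc+h$, that is,
\[
(q-1)h\leq q(c+h)-k .
\]
The left-hand side is nonnegative, so $c+h\geq\lceil k/q\rceil$. For a tight partition, the right-hand side is $q\lceil k/q\rceil-k$. This is at most $q-1$, with equality only if $k\equiv1\pmod q$. \qed

\subsection{Proof of Lemma~\ref{lem:runs}}\label{app:runs}

We have $c+h=4$ and, by Lemma~\ref{lem:count}, $h\leq1$. So there are $c\in\{3,4\}$ runs. None has more than $q+1$ nodes, as it would contain two $q$-chords. Distinct runs $A,B$ of one block are not neighbors on the cycle. If such runs exist, then $c=4$ and $h=0$, and the runs are $A,G,B,H$ in cyclic order, each with at most $q$ nodes. The forward distances from nodes of $A$ to nodes of $B$ take every value from $|G|+1$ to $k-|H|-1\geq2q$. As $h=0$, none of them equals $q$. Thus $|G|=q$, and likewise $|H|=q$. \qed

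\end{document}
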